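\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title[]{On the Discontinuity Set of Stochastic Exit Time Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large the set of interior discontinuities of the value function of a stochastic exit time problem can be at a fixed time, when the coefficients and the bounded domain in $\R^n$ are Lipschitz and nothing is assumed about the dynamics on the boundary. Without control, this set is countably $\cH^{n-1}$-rectifiable. With control, it is countable if $n=1$, while for $n=2$ it can have positive area, even for smooth data.
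\end{abstract}

\maketitle

\section{Introduction}

We work on a stochastic basis $(\Omega,\mathcal F,\mathbb F,\P)$ with the usual conditions, carrying a $d$-dimensional $\mathbb F$-Brownian motion $W$. A control is a progressively measurable process $\alpha$ with values in a compact set $A\subset\R^k$. It drives the $\R^n$-valued state $X=X^{t,x}$ through
\begin{equation}\label{eq:sde}
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s,\qquad X_t=x .
\end{equation}
For a bounded open set $O$ and $(t,x)\in Q=[0,T)\times O$, put
\[
\tau=\inf\{s\ge t:X_s\notin O\}\wedge T,\qquad
\bar\tau=\inf\{s\ge t:X_s\notin \bar O\}\wedge T .
\]
The cost and the value function are
\[
J(t,x,\alpha)=\E\Big\{\int_t^\tau \ell(s,X_s,\alpha_s)\,ds+g(\tau,X_\tau)\Big\},
\qquad V(t,x)=\inf_\alpha J(t,x,\alpha).
\]

A path may touch $\partial O$ without crossing it, so that $\tau<\bar\tau$. This is the \emph{tangency problem} of \cite[pp.~278--279]{KD}, and it can make $V$ discontinuous. Bayraktar, Song and Yang \cite{BSY}, extending \cite[Section V.2]{FS}, obtain continuity when $\partial O$ is $C^2$, the costs satisfy a sign condition, and at each boundary point some control has outward drift or normal noise. They also give a one-dimensional example in which the last condition fails and $V$ jumps along a parabola. We ask whether that picture is general. \emph{With no condition on the dynamics at the boundary, must the set
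\[
\cD_t=\{x\in O:\ V(t,\cdot)\text{ is discontinuous at }x\}
\]
have codimension at least one?}

For Lipschitz coefficients, a Lipschitz domain and continuous costs (Assumption~\ref{a:main}), the answer is as follows.
\begin{itemize}
\item Without control it is yes, in every dimension. The set $\cD_t$ is countably $\cH^{n-1}$-rectifiable, and the discontinuities exceeding a given size have finite $\cH^{n-1}$ measure (Theorem~\ref{t:rect}).
\item For each fixed control process, $J(t,\cdot,\alpha)$ is continuous off a set of Hausdorff dimension at most $n-1$ (Theorem~\ref{t:fixed}). The proof also gives a rate of convergence in $L^1(O)$ for the penalized costs of \cite{BSY}, when $g=0$.
\item With control it is yes for $n=1$, where $\cD_t$ is countable (Theorem~\ref{t:one}). The control may enter both coefficients, and no convexity or sign condition is needed.
\item With control it is no for $n=2$. The set $\cD_t$ can have positive area, with $C^\infty$ data, $\ell=1$ and $g=0$ (Example~\ref{e:fat}).
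\end{itemize}

Most earlier work looks for hypotheses that exclude discontinuities; besides \cite{BSY,FS}, see \cite{BB,BR,BS,HSW}. For uncontrolled equations with smoother coefficients and domains, the comparison of $\tau$ with $\bar\tau$ goes back to Stroock and Varadhan \cite{SV}, and the study of grazing characteristics of first order equations to Bardos \cite{Ba}. Exceptional sets are there measured by Lebesgue measure. Finer geometric results are known in deterministic control, where interior ball conditions propagate along smooth dynamics \cite{CF}; in particular, \cite{CMN} gives conditions under which a continuous value function has a rectifiable singular set. Recently, Ramil and Rousset \cite{RR} found a hypoelliptic problem whose solution is smooth in $O$ but discontinuous on a part of $\partial O$ of positive surface measure. The stability estimates for exit times in \cite{BGG} hold for each starting point, but require a non-characteristic boundary.

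Under our hypotheses the stochastic flow need not be differentiable, so we do not transport hypersurfaces by it. We use only the motion of pairs of points. The basic observation is that two paths, one starting further out than the other, rarely both graze the boundary in a short time.

Section~\ref{s:prelim} fixes the assumptions and notation. Section~\ref{s:graze} studies paths that graze the boundary. The theorems and the example are in Section~\ref{s:main}, and a few arguments are deferred to the Appendix.

\section{Preliminaries}\label{s:prelim}

The following assumption is in force throughout. We write $|\cdot|$ for Euclidean norms, and $C,c$ for positive constants that depend only on the data. In particular they do not depend on the control.

\begin{asm}\label{a:main}
\begin{enumerate}
\item The functions $b,\sigma,\ell,g$ are bounded and continuous.
\item For some $K\ge1$, the functions $b$ and $\sigma$ are bounded by $K$ and are $K$-Lipschitz in $x$.
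\item Near each boundary point, in suitable orthonormal coordinates, the bounded open set $O$ is the strict subgraph of a Lipschitz function.
\end{enumerate}
\end{asm}

Boundedness is no restriction for $J$ and $V$, which depend only on the data on $\bar Q\times A$. Let $\hat\rho$ be the signed distance to $\partial O$, negative in $O$. For given $t$ and $\alpha$, define
\[
G_p=\{x\in O:\P(\bar\tau-\tau>p)\ge p\},\qquad
\cT^\alpha_t=\bigcup_{p>0}G_p=\{x\in O:\P(\tau<\bar\tau)>0\}.
\]
We call $\cT_t^\alpha$ the \emph{tangency set}. These sets are Borel, because $\tau,\bar\tau$ are semicontinuous functions of the path and the law of $X^{t,x}$ is weakly continuous in $x$.

\begin{lem}\label{l:osc}
For every $\varepsilon>0$ there is $p>0$ such that each $x\in O$ with
$\limsup_{y\to x}|J(t,y,\alpha)-J(t,x,\alpha)|\ge\varepsilon$ belongs to $G_p$.
\end{lem}

A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane; for $n=1$ it is a point. A set is \emph{countably $\cH^{n-1}$-rectifiable} if countably many Lipschitz hypersurfaces cover it up to a null set of the Hausdorff measure $\cH^{n-1}$. We denote by $\cN(S,r)$ the largest cardinality of an $r$-separated subset of $S$.

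For a unit vector $e$ and $0<\varphi<\pi/2$, let $\cC(e,\varphi)=\{v:v\cdot e>|v|\cos\varphi\}$. A set is an \emph{$(e,\varphi)$-graph} if no two of its points differ by a vector in $\cC(e,\varphi)$. Such a set lies in a Lipschitz hypersurface. For $\varphi<\pi/4$,
\begin{equation}\label{eq:cone}
v\in\cC(e,\varphi),\quad |w-v|\le |v|\sin\varphi\quad\Longrightarrow\quad w\in\cC(e,2\varphi).
\end{equation}
By Assumption~\ref{a:main}(3) and compactness, there are $\varphi_0\in(0,\pi/8)$, $r_0\in(0,1/3)$ and finitely many points $p_i\in\partial O$ and unit vectors $e_i$ such that the balls $B(p_i,r_0)$ cover $\partial O$ and
\begin{equation}\label{eq:lip}
w,w'\in B(p_i,5r_0),\quad w\notin O,\quad w'\in\bar O\quad\Longrightarrow\quad w'-w\notin\cC(e_i,4\varphi_0).
\end{equation}
Put $B_i=B(p_i,3r_0)$ and $\kappa=\sin\varphi_0<1/2$.

\begin{defn}
A pair of paths $Y,Z$, possibly equal, is \emph{calm} on $I=[u,u+\eta]$ if, for all $s\in I$,
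\[
|Y_s-Y_u|\le r_0,\quad |Z_s-Z_u|\le r_0,\quad |(Z_s-Y_s)-(Z_u-Y_u)|\le\kappa|Z_u-Y_u| .
\]
\end{defn}

The next estimates are of a kind familiar from the theory of stochastic flows \cite{Ku}.

\begin{lem}\label{l:two}
Let $Y=X^{t,y}$ and $Z=X^{t,z}$ be driven by the same control.
\begin{enumerate}
\item If $y\ne z$ and $M\ge1$, then $\P(\min_{[t,T]}|Z-Y|\le|z-y|/M)\le Ce^{-c\log^2M}$. In particular, $Y$ and $Z$ never meet.
\item The probability that $Y,Z$ is not calm on a given interval $[u,u+\eta]\subset[t,T]$ is at most $q(\eta)\triangleq Ce^{-c/\eta}$.
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix. Set $\gamma(\eta)=2\sqrt{q(\eta)}$, so that
\begin{equation}\label{eq:gamma}
\gamma(\eta)/\eta\to0\qquad\text{as }\eta\to0 .
\end{equation}
Whenever $\gamma(\eta)$ appears, $\eta$ is taken so small that $q(\eta)<\gamma(\eta)<1$.

\section{Sample paths that graze the boundary}\label{s:graze}

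For $\delta\ge0$, we say that a path $Y$ \emph{$\delta$-grazes} on a compact interval $I$ if $|\max_I\hat\rho(Y)|\le\delta$. This section has two results. The first says that an uncontrolled path is unlikely to be tangent unless it lies on one of finitely many deterministic hypersurfaces at a deterministic time.

\begin{prop}\label{p:markov}
Suppose that $A$ is a single point. Let $N$ be large, $\eta=(T-t)/N$ and $t_k=t+k\eta$. There are compact sets $S_0,\dots,S_{N-1}$, each contained in finitely many Lipschitz hypersurfaces, such that for all $x\in O$
\begin{equation}\label{eq:key}
\P(\bar\tau-\tau>\eta)\le N\gamma(\eta)+\sum_{k=0}^{N-1}\P(X^{t,x}_{t_k}\in S_k).
\end{equation}
The term $k=0$ may be replaced by $\P(\tau\le t_1)$.
\end{prop}

The second result is quantitative and allows any control.

\begin{prop}\label{p:count}
For every control, all $t<s\le T$, all $\delta\in(0,r_0]$ and every $\delta$-separated set $F\subset O$,
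\[
\sum_{x\in F}\P\big(X^{t,x}\ \delta\text{-grazes on }[t,s]\big)\le\delta^{1-n}e^{C\sqrt{\log(1/\delta)}} .
\]
\end{prop}

The proofs rest on a geometric lemma and a combinatorial one.

\begin{lem}\label{l:geom}
Let $0\le\delta\le r_0$. Suppose that $Y,Z$ is calm on $I=[u,u+\eta]$ and that both paths $\delta$-graze on $I$. Then $Y_u\in\bigcup_iB_i$. If moreover $Y_u,Z_u\in B_i$ and $Z_u-Y_u\in\cC(e_i,\varphi_0)$, then $|Z_u-Y_u|\le4\delta/\kappa$. For $\delta=0$ the latter situation is therefore impossible.
\end{lem}

\begin{proof}
Let $s\in I$ maximize $\hat\rho(Y_s)$. The point $Y_s$ is within $\delta$ of $\partial O$ and within $r_0$ of $Y_u$, which gives the first claim.

For the second, choose $w\notin O$ and $w'\in\bar O$ with $|w-Y_s|\le\delta$ and $|w'-Z_s|\le\delta$. Both lie in $B(p_i,5r_0)$. By calmness and \eqref{eq:cone}, $Z_s-Y_s$ lies in $\cC(e_i,2\varphi_0)$ and has length at least $|Z_u-Y_u|/2$. If $|Z_u-Y_u|>4\delta/\kappa$, then $2\delta\le\kappa|Z_s-Y_s|$. A second use of \eqref{eq:cone} gives $w'-w\in\cC(e_i,4\varphi_0)$, contrary to \eqref{eq:lip}.
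\end{proof}

\begin{lem}\label{l:chain}
Let $H\subset\R^n$ and $0<\gamma<1$. Let $E_y$, $y\in H$, be events with $\P(E_y)\ge\gamma$, and suppose that $\P(E_y\cap E_z)\le\gamma^2/4$ whenever $z-y\in\cC(e,\varphi)$. Then $H$ is a finite union of $(e,\varphi)$-graphs.
\end{lem}

\begin{proof}
The relation $z-y\in\cC(e,\varphi)$ is a strict partial order on $H$. Let $m=\lceil2/\gamma\rceil$, so that $2\le m\gamma\le3$. By Bonferroni's inequality, the union of the events along a chain of $m$ points would have probability at least $m\gamma-(m\gamma)^2/8\ge3/2$. Hence every chain has fewer than $m$ points. Following Mirsky \cite{Mi}, group the points by the length of the longest chain that ends at them. No two points of one group are comparable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:markov}]
Fix $k$. Let $E_y$ be the event that $X^{t_k,y}$ $0$-grazes on $I_k=[t_k,t_{k+1}]$, and let $H=\{y:\P(E_y)\ge\gamma(\eta)\}$. Lemmas~\ref{l:geom} and \ref{l:two}(2) show that $H\subset\bigcup_iB_i$. They also show that
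\[
\P(E_y\cap E_z)\le q(\eta)=\gamma(\eta)^2/4\qquad\text{if }y,z\in B_i,\ z-y\in\cC(e_i,\varphi_0).
\]
By Lemma~\ref{l:chain}, applied to each $H\cap B_i$, the set $H$ lies in a compact set $S_k$ of the required form. The Markov property gives
\[
\P(X^{t,x}\ 0\text{-grazes on }I_k)\le\gamma(\eta)+\P(X^{t,x}_{t_k}\in S_k).
\]
If $\bar\tau-\tau>\eta$ and $\tau\in I_k$, then the path $0$-grazes on $I_k$. Summing over $k$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Let $\lambda=\log(1/\delta)\ge1$, $N=\lceil C_1\lambda\rceil$ and $M=e^{C_1\sqrt\lambda}$. Divide $[t,s]$ into $N$ equal intervals. Let $\Omega_0$ be the event that all pairs of paths issued from $F$ are calm on all these intervals, and that distinct paths stay at least $\delta/M$ apart. Since $\#F\le C\delta^{-n}$, Lemma~\ref{l:two} gives $\P(\Omega_0^c)\le CN\delta^{n}$ if $C_1$ is large. Thus $\Omega_0^c$ contributes at most $CN$ to the expected number of paths that $\delta$-graze on $[t,s]$.

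On $\Omega_0$, each such path $\delta$-grazes on one of the intervals, say $[u,u+\eta]$, and lies in some $B_i$ at time $u$. Fix the interval and $i$, and consider the positions at time $u$ of the corresponding paths. Partition $e_i^\perp$ into cubes of side $\delta$, and let $v$ be the difference of two positions over the same cube. If $\pm v\in\cC(e_i,\varphi_0)$ for one of the signs, then $|v|\le4\delta/\kappa$ by Lemma~\ref{l:geom}. Otherwise the projection of $v$ on $e_i^\perp$ has length at least $\kappa|v|$, so $|v|\le\sqrt n\,\delta/\kappa$.

As the positions are $\delta/M$-separated, at most $CM^n$ of them lie over one cube. At most $C\delta^{1-n}$ cubes meet the projection of $B_i$. The total count on $\Omega_0$ is therefore at most $CNM^n\delta^{1-n}$.
\end{proof}

\section{Discontinuities of the value function}\label{s:main}

\subsection{No control}
In this subsection $A$ is a single point, and we write $\cT_t$ for the tangency set.

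\begin{thm}\label{t:rect}
Let Assumption~\ref{a:main} hold, let $A$ be a single point, and let $t\in[0,T)$.
\begin{enumerate}
\item The set $\cT_t$ is countably $\cH^{n-1}$-rectifiable, and it contains $\cD_t$.
\item For each $\varepsilon>0$, the set of $x\in O$ with $\limsup_{y\to x}|V(t,y)-V(t,x)|\ge\varepsilon$ can be covered by $C_\varepsilon r^{1-n}$ balls of radius $r$, for every $r\le1$. In particular it has finite $\cH^{n-1}$ measure.
\item If $x\in O$ and the laws of $X^{t,x}_s$, $t<s<T$, vanish on Lipschitz hypersurfaces, then $x\notin\cT_t$.
\end{enumerate}
\end{thm}

\begin{rem}
The dimension $n-1$ is attained, as one sees by adding motionless coordinates to \cite[Example 4.1(i)]{BSY}. Unlike the criterion of \cite{BSY}, the sufficient condition for interior continuity in (3) does not refer to the boundary.
\end{rem}

In view of \eqref{eq:key}, we must understand from which points a given hypersurface is reached with positive probability. The first lemma bounds the size of this set.

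\begin{lem}\label{l:pack}
For each $p>0$ there is $C_p$ such that, for all Borel sets $S$, all $t\le s\le T$ and all $r>0$,
\[
\cN\big(\{x\in\R^n:\P(X^{t,x}_s\in S)\ge p\},r\big)\le C_p\,\cN(S,r).
\]
\end{lem}

\begin{proof}
Let $F$ be a finite $r$-separated subset of the set on the left, and let $M\ge1$. Call $x\in F$ crowded if $|X^{t,x}_s-X^{t,y}_s|<r/M$ for some other $y\in F$. By Lemma~\ref{l:two}(1), this has probability at most
\[
C\sum_{y\in F\setminus\{x\}}\Big(\frac{r}{M|x-y|}\Big)^{n+1}\le CM^{-n-1}.
\]
Choose $M=M(p)$ so that the last bound is at most $p/2$. The expected number of uncrowded $x\in F$ with $X^{t,x}_s\in S$ is then at least $p\,\#F/2$. This number never exceeds $\cN(S,r/M)\le CM^n\cN(S,r)$.
\end{proof}

Call a compact set $Z$ \emph{small} if $r^{n-1}\cN(Z,r)\to0$ as $r\to0$. Small sets are $\cH^{n-1}$-null. Conversely, a compact $\cH^{n-1}$-null subset of a Lipschitz hypersurface is small, being a bi-Lipschitz image of a compact Lebesgue null subset of $\R^{n-1}$. Call a finite Borel measure \emph{diffuse} if it vanishes on small sets and on Lipschitz hypersurfaces. The second lemma shows that the equation cannot concentrate such a measure on a hypersurface.

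\begin{lem}\label{l:diffuse}
If $\mu$ is diffuse, then so is $\mu_s=\int\P(X^{t,x}_s\in\cdot\,)\,\mu(dx)$ for every $s\in[t,T]$.
\end{lem}

\begin{proof}
We may assume that $\mu$ is a probability measure.

\noindent\textbf{(i)} Let $Z$ be small and $p>0$. The set $\{x:\P(X^{t,x}_s\in Z)\ge p\}$ is closed by the portmanteau theorem. By Lemma~\ref{l:pack} it is bounded and small, hence $\mu$-null. Therefore $\mu_s(Z)=0$. By inner regularity, $\mu_s$ also vanishes on every $\cH^{n-1}$-null Borel subset of a Lipschitz hypersurface.

\noindent\textbf{(ii)} Let $\Theta(s)$ be the supremum of $\mu_s(R)$ over all countable unions $R$ of Lipschitz hypersurfaces. Fix a finite set $\mathcal E$ of unit vectors such that every unit vector is within angle $\pi/8$ of one of them. We claim that
\begin{equation}\label{eq:step}
\Theta(u+\eta)\le\Theta(u)+\#\mathcal E\cdot\gamma(\eta).
\end{equation}
Since $\Theta(t)=0$, iteration over $N$ equal steps gives $\Theta(s)\le\#\mathcal E\cdot N\gamma((s-t)/N)$. This tends to $0$ by \eqref{eq:gamma}, so \eqref{eq:step} implies the lemma.

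\noindent\textbf{(iii)} To prove \eqref{eq:step}, fix $R$ and $\varepsilon>0$. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure \cite[3.1.16]{Fe}. Also, a $C^1$ hypersurface is locally an $(e,2\varphi_0)$-graph for some $e\in\mathcal E$, because $2\varphi_0<3\pi/8$. By (i), it follows that countably many compact graphs of this kind cover $\mu_{u+\eta}$-almost all of $R$. Making them disjoint and using inner regularity, we obtain finitely many pairwise disjoint compact pieces, each an $(e,2\varphi_0)$-graph for an assigned $e\in\mathcal E$, of total measure at least $\mu_{u+\eta}(R)-\varepsilon$. Let $d_0>0$ be a lower bound for the distances between distinct pieces, and let $R_e$ be the union of the pieces assigned to $e$.

Put $E_y=\{X^{u,y}_{u+\eta}\in R_e\}$ and $H_e=\{y:\P(E_y)\ge\gamma(\eta)\}$. Suppose that $z-y\in\cC(e,\varphi_0)$ and $|z-y|<d_0/2$. If $X^{u,y},X^{u,z}$ is calm on $[u,u+\eta]$, then the difference of the endpoints lies in $\cC(e,2\varphi_0)$ and is shorter than $d_0$. The endpoints can then lie neither in the same piece of $R_e$ nor in different pieces. Hence $\P(E_y\cap E_z)\le q(\eta)$.

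Applying Lemma~\ref{l:chain} in cubes of diameter less than $d_0/2$, we see that countably many Lipschitz hypersurfaces cover $H_e$. By the Markov property,
\[
\mu_{u+\eta}(R)-\varepsilon\le\int\P\Big(X^{u,y}_{u+\eta}\in\bigcup_eR_e\Big)\mu_u(dy)
\le\mu_u\Big(\bigcup_eH_e\Big)+\#\mathcal E\cdot\gamma(\eta),
\]
and \eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rect}]
Fix $p>0$. By \eqref{eq:gamma} we can choose $N$ in Proposition~\ref{p:markov} with $\eta\le p$ and $N\gamma(\eta)\le p/2$. Then
\begin{equation}\label{eq:half}
\sum_{k=0}^{N-1}\P(X^{t,x}_{t_k}\in S_k)\ge p/2,\qquad x\in G_p .
\end{equation}
For each $x\in G_p$ one of the terms is at least $p/(2N)$, and $\cN(S_k,r)=O(r^{1-n})$ for $r\le1$. Lemma~\ref{l:pack} gives $\cN(G_p,r)=O(r^{1-n})$. Together with Lemma~\ref{l:osc}, this proves (2).

In particular $\cH^{n-1}(G_p)<\infty$. Among countable unions of Lipschitz hypersurfaces there is one, $R$, that maximizes $\cH^{n-1}(G_p\cap R)$. The restriction $\mu$ of $\cH^{n-1}$ to $G_p\setminus R$ is diffuse. By Lemma~\ref{l:diffuse}, the left side of \eqref{eq:half} has $\mu$-integral zero, so $\mu=0$. Since $\cD_t\subset\cT_t=\bigcup_jG_{1/j}$, this proves (1).

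Under the hypothesis of (3), Proposition~\ref{p:markov} gives $\P(\bar\tau-\tau>\eta)\le N\gamma(\eta)+\P(\tau\le t+\eta)$. It remains to let $N\to\infty$.
\end{proof}

\subsection{A fixed control}
For a general control process the Markov property is lost, and we do not prove rectifiability. The dimension bound survives. For $g=0$, the penalized cost used in \cite{BSY,FS} is
\[
J^\varepsilon(t,x,\alpha)=\E\int_t^T\Lambda^\varepsilon_s\,\ell(s,X_s,\alpha_s)\,ds,\qquad
\Lambda^\varepsilon_s=\exp\Big\{-\frac1\varepsilon\int_t^s\hat\rho^+(X_r)\,dr\Big\}.
\]

\begin{thm}\label{t:fixed}
Let Assumption~\ref{a:main} hold, and fix a control $\alpha$ and $t\in[0,T)$.
\begin{enumerate}
\item The set $\cT^\alpha_t$, which contains the discontinuities of $J(t,\cdot,\alpha)$ in $O$, has Hausdorff dimension at most $n-1$.
\item For $t<s\le T$ and $0<\delta\le r_0$,
\begin{equation}\label{eq:mean}
\int_O\P\Big(\big|\max_{[t,s]}\hat\rho(X^{t,x})\big|\le\delta\Big)\,dx\le\delta\,e^{C\sqrt{\log(1/\delta)}} .
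\end{equation}
\item If $g=0$, then for all small $\varepsilon$
\[
\int_O|J^\varepsilon(t,x,\alpha)-J(t,x,\alpha)|\,dx\le\varepsilon^{1/3}e^{C\sqrt{\log(1/\varepsilon)}} .
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{r:sharp}
As a bound that is uniform in $\alpha$, \eqref{eq:mean} is in general optimal apart from the value of $C$. The Appendix gives an example.
\end{rem}

\begin{proof}
\textbf{(1)} Fix a partition of $[t,T]$ of mesh at most $p$. If $\bar\tau-\tau>p$, the path $0$-grazes on $[t,s]$ for some partition point $s>t$. Proposition~\ref{p:count} therefore gives $\cN(G_p,\delta)\le C_p\delta^{1-n}e^{C\sqrt{\log(1/\delta)}}$. So each $G_p$ has dimension at most $n-1$, and Lemma~\ref{l:osc} applies.

\noindent\textbf{(2)} Apply Proposition~\ref{p:count} to $F=(v+\delta\mathbb Z^n)\cap O$ and integrate over $v\in[0,\delta)^n$.

\noindent\textbf{(3)} Let $\delta=\varepsilon^{1/3}\log(1/\varepsilon)$ and $h=\delta^2/(C_1\log(1/\varepsilon))$. Take $C_1$ large. By the exponential inequality \eqref{eq:exp} and a union bound, outside an event of probability $\delta$ the path moves by less than $\delta/2$ on every time interval of length at most $h$. If such a path has $\max_{[t,s]}\hat\rho(X)>\delta$, then $\hat\rho(X)\ge\delta/2$ on a subinterval of $[t,s]$ of length $h$. Hence $\Lambda^\varepsilon_s\le e^{-\delta h/(2\varepsilon)}\le\delta$ for small $\varepsilon$. Since $\Lambda^\varepsilon=1$ up to time $\tau$,
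\[
|J^\varepsilon-J|\le C\int_t^T\E[\Lambda_s^\varepsilon\one_{\{\tau\le s\}}]\,ds
\le C\delta+C\int_t^T\P\big(0\le\max_{[t,s]}\hat\rho(X)\le\delta\big)\,ds .
\]
Now integrate in $x$ and use \eqref{eq:mean}.
\end{proof}

\subsection{Optimal control}
The set $\cT^\alpha_t$ varies with $\alpha$, so Theorem~\ref{t:fixed} does not pass to the infimum. On the line, order takes its place.

\begin{thm}\label{t:one}
Let Assumption~\ref{a:main} hold with $n=1$. Then $\cD_t$ is at most countable for every $t\in[0,T)$.
\end{thm}

The idea is that a path starting just below another one can catch up with it, unless the upper path uses the largest drift and the control has no effect on the noise. In that case both stay close to the solution of an uncontrolled equation.

Treating each component separately, we may assume $O=(0,1)$. Fix $a_0\in A$ and define
\[
\bar b(s,x)=\max_{a\in A}b(s,x,a),\qquad \Sigma(s,x)=\max_{a,a'\in A}|\sigma(s,x,a)-\sigma(s,x,a')| .
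\]
These functions are bounded, continuous and Lipschitz in $x$. Let $U^x$ solve
\[
dU_s=\bar b(s,U_s)\,ds+\sigma(s,U_s,a_0)\,dW_s,\qquad U_t=x,
\]
and put
\[
\theta^x=\inf\{s\ge t:U^x_s\notin O\}\wedge T,\qquad \xi^x=\inf\{s\ge t:\Sigma(s,U^x_s)>0\}\wedge T .
\]
By measurable selection there is a control $\alpha^x$ with $b(s,U^x_s,\alpha^x_s)=\bar b(s,U^x_s)$. We use three facts.
\begin{itemize}
\item[(a)] If $x'<x$, then $U^{x'}<U^x$ on $[t,T]$.
\item[(b)] Any controlled path $X$ with $X_t\le x$ satisfies $X\le U^x$ on $[t,\xi^x]$.
\item[(c)] Let $S$ be a stopping time. Suppose that, on an event in $\mathcal F_S$, the path $X$ uses $\alpha^x$ after $S$, $S\le\xi^x$ and $X_S\ge U^x_S$. Then $X\ge U^x$ on $[S,\xi^x]$ on that event.
\end{itemize}
Fact (a) follows from Lemma~\ref{l:two}(1). For the others, note that $\sigma(s,U^x_s,a)$ does not depend on $a$ when $s<\xi^x$. So $D=X-U^x$ in (b), and $D=U^x-X$ in (c), has drift at most $K|D|$ and diffusion coefficient of norm at most $K|D|$. It\^o's formula for $(D^+)^2$ and Gronwall's lemma give $D^+=0$.

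The catching-up step is the next lemma, whose proof is in the Appendix.

\begin{lem}\label{l:catch}
Let $z_k<y_k$ both converge to $x\in O$, and let $Y^k$ start from $y_k$ under an arbitrary control $\alpha^k$. There are controls $\beta^k$, with paths $Z^k$ starting from $z_k$, such that $\beta^k=\alpha^k$ after $\zeta_k=\inf\{s:Z^k_s=Y^k_s\}\wedge T$, and such that
\[
\int_t^T\one_{\{\beta^k_s\ne\alpha^k_s\}}ds,\qquad
\max_{[t,\zeta_k]}\big(|Y^k-U^x|+|Z^k-U^x|\big),\qquad(\zeta_k-\xi^x)^+
\]
all tend to $0$ in probability.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:one}]
\textbf{(i) The exceptional set.} Let $\iota^x=U^x_{\theta^x}\in\{0,1\}$ if $\theta^x\le\xi^x$ and $\theta^x<T$, and let $\iota^x=2$ otherwise. The map $x\mapsto(\theta^x,\iota^x)$ takes values in the $L^1$ space of the $\sigma$-field generated by $W$, which is separable. Call $x$ \emph{typical} if, for every $\varepsilon>0$, there are $x'<x<x''$ in $O$ whose images are within $\varepsilon$ of the image of $x$. Cover the $L^1$ space by countably many sets of diameter less than $\varepsilon$. A point that fails the condition for this $\varepsilon$ is the least or the greatest element of the preimage of one of these sets. So all but countably many points are typical.

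We shall show that, for typical $x$,
\begin{equation}\label{eq:onesided}
\limsup_{k}\,[V(t,z_k)-V(t,y_k)]\le0\qquad\text{whenever }z_k<y_k,\ z_k\to x,\ y_k\to x .
\end{equation}
Reflecting the line gives the same inequality for $z_k>y_k$, outside another countable set. Taking one of the two sequences equal to $x$ then proves continuity at $x$.

\noindent\textbf{(ii) A control for $z_k$.} Fix a typical $x$, a number $\varepsilon>0$, and the corresponding $x',x''$. Let $\alpha^k$ be $1/k$-optimal for $y_k$, and apply Lemma~\ref{l:catch}. Let $S_k$ be the smaller of the exit times of $Y^k$ and $Z^k$. On $\{S_k<\zeta_k\}$, replace $\beta^k$ by $\alpha^{x'}$ after time $S_k$. Denote the new control by $\tilde\beta^k$, its path by $\tilde Z^k$, and the exit times of $Y^k,\tilde Z^k$ by $\tau_k,\tilde\tau_k$. Both times are at least $S_k$, and both equal $S_k$ on $\{\zeta_k\le S_k\}$. We claim that
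\begin{equation}\label{eq:times}
\limsup_k\E[\tau_k\vee\tilde\tau_k-S_k]\le(2+2T)\varepsilon .
\end{equation}

\noindent\textbf{(iii) Proof of \eqref{eq:times}.} On $\{S_k<\zeta_k\}$, one of $Y^k,Z^k$ is on $\partial O$ at time $S_k$. On the other hand, $U^x$ keeps a positive distance from $\partial O$ on compact subintervals of $[t,\theta^x)$. Lemma~\ref{l:catch} therefore gives
\begin{equation}\label{eq:early}
(\theta^x-S_k)^+\one_{\{S_k<\zeta_k\}}\to0\quad\text{in probability}.
\end{equation}
Since also $(\zeta_k-\xi^x)^+\to0$, we obtain $\P(S_k<\zeta_k,\ \theta^x>\xi^x)\to0$. By (a) and Lemma~\ref{l:catch}, $U^{x'}<Z^k$ on $[t,\zeta_k]$ with probability tending to one. Thus, after removing from $\{S_k<\zeta_k\}$ an event of probability at most $2\varepsilon+o(1)$, we have
\[
\theta^x\le\xi^x,\qquad \iota^{x'}=\iota^x=\iota^{x''},\qquad U^{x'}<Z^k<Y^k\le1\ \text{ on }[t,S_k].
\]
On the remaining event we show that $\tau_k\vee\tilde\tau_k\le\theta^{x'}\vee\theta^x\vee\theta^{x''}$, once $k$ is so large that $y_k<x''$.
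\begin{itemize}
\item If $\iota^x=2$, then $\theta^x=T$ and there is nothing to prove.
\item If $\iota^x=0$, then $U^{x''}$ reaches $0$ at time $\theta^{x''}\le\xi^{x''}$. By (b), both $Y^k$ and $\tilde Z^k$ have left $O$ by that time.
\item If $\iota^x=1$, then $U^{x'}$ reaches $1$ at time $\theta^{x'}\le\xi^{x'}$, which forces $S_k<\theta^{x'}$. At time $S_k$ we then have $0<U^{x'}<Z^k<Y^k\le1$, so it is $Y^k$ that exits and $\tau_k=S_k$. By (c), $\tilde Z^k\ge U^{x'}$ on $[S_k,\theta^{x'}]$, so $\tilde\tau_k\le\theta^{x'}$.
\end{itemize}
On this event, therefore,
\[
\tau_k\vee\tilde\tau_k-S_k\le(\theta^x-S_k)^++|\theta^{x'}-\theta^x|+|\theta^{x''}-\theta^x| ,
\]
and \eqref{eq:times} follows from \eqref{eq:early}.

\noindent\textbf{(iv) The costs.} Up to time $S_k$, the uniform distance between $Y^k$ and $\tilde Z^k$ tends to $0$ in probability, and so does the time during which their controls differ. After $S_k$,
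\[
\E|Y^k_{\tau_k}-Y^k_{S_k}|^2+\E|\tilde Z^k_{\tilde\tau_k}-\tilde Z^k_{S_k}|^2\le C\,\E[\tau_k\vee\tilde\tau_k-S_k].
\]
The functions $\ell$ and $g$ are bounded and uniformly continuous on $\bar Q\times A$ and $\bar Q$. By \eqref{eq:times}, $\limsup_k|J(t,z_k,\tilde\beta^k)-J(t,y_k,\alpha^k)|$ is bounded by a quantity that tends to $0$ with $\varepsilon$. This proves \eqref{eq:onesided}.
\end{proof}

We close with an example showing that the restrictions in Theorems~\ref{t:rect} and \ref{t:one} cannot both be removed. In it, a random choice sends the state either up or down, and only from height exactly zero does it reach the boundary in both cases. The controller can steer to that height, but the noise spoils this unless the first coordinate lies in a prescribed compact set.

\begin{exm}\label{e:fat}
Let $n=2$, $d=1$, $A=[-1,1]$, $T=20$, $\ell=1$, $g=0$ and $L=100$. Let $O$ be a bounded convex $C^\infty$ domain with
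\[
[-L,L]\times(-L,L)\subset O\subset\R\times(-L,L).
\]
Let $E\subset(-1,1)$ be compact, nowhere dense and of positive length. Choose a smooth $f:\R\to[0,1]$, constant outside $[-2,2]$, whose zero set is $E$. Let $\psi$ be smooth, odd and nondecreasing, with $\psi=1$ on $[1,\infty)$. For $j=1,\dots,4$, let $\chi_j\ge0$ be smooth and supported in $(j-\frac12,j)$, with $\int\chi_1=\int\chi_2^2=\int\chi_3^2=\int\chi_4=1$. The state $(Y,Z)$ solves
\begin{align*}
dY_s&=10\chi_3(s)\,dW_s,\\
dZ_s&=\big(\chi_1(s)\alpha_s+L\chi_4(s)\psi(Y_s)\big)\,ds+\chi_2(s)f(Y_s)\,dW_s .
\end{align*}
Start at a time $t\in[0,\frac12]$ from $(y,z)\in[-1,1]^2$. For $j=2,3$, the variable $N_j=\int\chi_j\,dW$ is standard normal and independent of $\mathcal F_{j-1}$. We have
\[
|Z_1|\le2,\qquad Z_3=Z_2=Z_1+f(y)N_2,\qquad Y_3=y+10N_3 .
\]
On $[3,4]$ the process $Z$ moves monotonically from $Z_2$ to $Z_2+L\psi(Y_3)$. After time $4$ nothing moves.

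\noindent\textbf{(i)} Let $y\in E$. The control $\alpha\equiv-z$ gives $Z_2=0$, so $\tau\le4$ whenever $|Y_3|\ge1$. Since $\P(|Y_3|<1)\le2/(10\sqrt{2\pi})<0.08$, we get $\E\tau<6$.

\noindent\textbf{(ii)} Let the control and $y$ be arbitrary. By independence, $\P(Y_3Z_2\le0)\ge\P(N_3\ge0.1)>0.46$. By Doob's inequality, the martingales $\int_t^\cdot\chi_j\,dW$, $j=2,3$, both stay in $[-9,9]$ outside an event of probability $2/81$. So with probability greater than $0.4$ we have $Y_3Z_2\le0$, $|Y|\le91$ throughout, and $|Z|\le11$ up to time $3$. On this event the path never leaves $\bar O$, and it never leaves $O$ if $Z_2\ne0$. Hence $\E\bar\tau\ge8$. If $y\notin E$, then $Z_2\neq0$ almost surely, and so $\E\tau\ge8$.

We conclude that, on the square $[-1,1]^2$,
\[
V(t,y,z)\le6-t\quad\text{if }y\in E,\qquad V(t,y,z)\ge8-t\quad\text{if }y\notin E .
\]
Thus $\cD_t$ contains the set $E\times[-1,1]$, of positive area, for every $t\in[0,\frac12]$. Moreover $\Lambda^\varepsilon=1$ up to time $\bar\tau$, so $\inf_\alpha J^\varepsilon\ge8-t$ on the whole square. The penalized value functions therefore fail to converge to $V$ on a set of positive area, although by Theorem~\ref{t:fixed}(3) the penalized costs converge in $L^1(O)$ uniformly in the control. \qed
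\end{exm}

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:osc}}
Let $y_k\to x$. Along a subsequence, $X^{t,y_k}\to X^{t,x}$ uniformly on $[t,T]$, almost surely. Every limit point of the exit times of $X^{t,y_k}$ then lies in the interval $[\tau,\bar\tau]$ of $X=X^{t,x}$. Put $\Psi_s=\int_t^s\ell(r,X_r,\alpha_r)\,dr+g(s,X_s)$. By Fatou's lemma,
\begin{align*}
\limsup_{y\to x}|J(t,y,\alpha)-J(t,x,\alpha)|&\le\E\max_{\tau\le s\le\bar\tau}|\Psi_s-\Psi_\tau|\\
&\le C\,\P(\bar\tau-\tau>p)+\E\max_{\tau\le s\le\bar\tau\wedge(\tau+p)}|\Psi_s-\Psi_\tau| .
\end{align*}
The last term tends to $0$ with $p$, uniformly in $x$, because $b,\sigma,\ell$ are bounded and $g$ is uniformly continuous on $\bar Q$. So for small $p$ the right side is less than $\varepsilon$ for all $x\in O\setminus G_p$. \qed

\subsection{Proof of Lemma~\ref{l:two}}
If $\Xi$ is an It\^o process whose coefficients are bounded by a constant, the exponential martingale inequality gives
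\begin{equation}\label{eq:exp}
\P\Big(\max_{u\le s\le u+\eta}|\Xi_s-\Xi_u|\ge r\Big)\le Ce^{-cr^2/\eta},\qquad r>0,\quad 0<\eta\le T .
\end{equation}
The coefficients of $D=Z-Y$ are bounded by $K|D|$. By It\^o's formula, $\log|D|$ has bounded coefficients before the first zero of $D$. So there is no such zero, and \eqref{eq:exp} with $r=\log M$ gives (1).

For (2), apply \eqref{eq:exp} to $Y$ and $Z$ with $r=r_0$. If $y\ne z$, apply it also, with $r=\kappa$, to $D/|D_u|$ stopped when $|D_s-D_u|$ first equals $\kappa|D_u|$. The coefficients of this process are bounded by $2K$. \qed

\subsection{Proof of Lemma~\ref{l:catch}}
We omit the index $k$. Define the bounded nonnegative process
\[
\Gamma_s=\bar b(s,Y_s)-b(s,Y_s,\alpha_s)+\Sigma(s,Y_s).
\]
Fix $\varepsilon\in(0,1)$ and a dense sequence in $A$. If $\Gamma_s>3\varepsilon$, some term $a$ of the sequence satisfies
\begin{equation}\label{eq:gain}
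b(s,Y_s,a)-b(s,Y_s,\alpha_s)>\varepsilon\qquad\text{or}\qquad|\sigma(s,Y_s,a)-\sigma(s,Y_s,\alpha_s)|>\varepsilon .
\end{equation}
At such times before $\zeta$, let $\beta_s$ be the first such term. At all other times let $\beta_s=\alpha_s$.

Let $D=Y-Z$, with drift $\Delta b$ and diffusion coefficient $\Delta\sigma$. Put $r=\varepsilon/(2K)$, $\lambda=8(2K+1)/\varepsilon^2$ and $\Phi(v)=1-e^{-\lambda v}$. The drift of $\Phi(D)$ is
\[
\Phi'(D)\Big[\Delta b-\frac\lambda2|\Delta\sigma|^2\Big].
\]
Suppose that $s<\zeta$ and $D_s\le r$. If $\Gamma_s\le3\varepsilon$, this drift is at most $KD\Phi'(D)\le K\Phi(D)$. If $\Gamma_s>3\varepsilon$, the bracket is at most $-\varepsilon/2$. Indeed, in the first case of \eqref{eq:gain} we have $\Delta b\le-\varepsilon/2$, and in the second $\Delta b\le2K$ and $|\Delta\sigma|\ge\varepsilon/2$.

Assume $y-z<r$, and let $\zeta'=\inf\{s:D_s=r\}\wedge\zeta$. It\^o's formula for $e^{-K(s-t)}\Phi(D_s)$ yields
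\[
\Phi(r)\,\P(D_{\zeta'}=r)+\frac{\varepsilon\Phi'(r)}2\,\E\int_t^{\zeta'}\one_{\{\Gamma_s>3\varepsilon\}}\,ds\le e^{KT}\Phi(y-z).
\]
For fixed $\varepsilon$ the right side tends to $0$ as $k\to\infty$. Letting $\varepsilon=\varepsilon_k\to0$ slowly enough, we find that $\max_{[t,\zeta]}D$ and $\int_t^T\one_{\{\beta_s\ne\alpha_s\}}ds$ tend to $0$ in probability, and that $\E\int_t^\zeta\Gamma_s\,ds\to0$.

The coefficients of $Y$ differ from $\bar b(s,Y_s)$ and $\sigma(s,Y_s,a_0)$ by at most $\Gamma_s$. The inequalities of Doob and Gronwall give
\[
\E\max_{[t,\zeta]}|Y-U^x|^2\le C|y-x|^2+C\,\E\int_t^\zeta\Gamma_s^2\,ds\to0 .
\]
Since $\Sigma$ is Lipschitz in $x$ and $\Sigma(s,Y_s)\le\Gamma_s$, it follows that $\E\int_t^\zeta\Sigma(s,U^x_s)\,ds\to0$. For $h>0$, the variable $\int_t^{\xi^x+h}\Sigma(s,U^x_s)\,ds$ does not depend on $k$ and is strictly positive on $\{\xi^x+h\le T\}$. Hence $\P(\zeta>\xi^x+h)\to0$. \qed

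\subsection{The example of Remark~\ref{r:sharp}}
Let $n=d=1$, $O=(-3,3)$, $t=0$, $T=2$, $A=[0,3]\times[0,1]^2$ and
\[
dX_s=\alpha^1_s\,ds+\alpha^2_s\min\{|X_s-\alpha^3_s|,1\}\,dW_s .
\]
Divide $[0,1]$ into $m$ equal steps, with Brownian increments $\Delta_0,\dots,\Delta_{m-1}$. Define nested random intervals, starting from $I_0=[0,1]$. Let $c_k$ be the midpoint of $I_k$. Take the right half of $I_k$ if $\Delta_k\le0$ and the left half otherwise, and contract it towards $c_k$ by the factor $e^{-|\Delta_k|-1/(2m)}$ to obtain $I_{k+1}$. Use the control $(0,1,c_k)$ during step $k$, and $(3-\max I_m,0,0)$ on $[1,2]$.

With probability tending to one as $m\to\infty$, $W$ oscillates by less than $\log2$ on each step and $\sum_k|\Delta_k|\ge\sqrt m/2$. On this event the truncation is inactive during step $k$ for paths that begin the step in $I_k$. Then $X-c_k$ is a geometric Brownian motion on each side of $c_k$, and the selected half of $I_k$ is carried onto $I_{k+1}$. So an interval of initial points of length $2^{-m}$ is carried onto $I_m$ without leaving $[-1,2]$, and
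\[
|I_m|\le\delta\triangleq2^{-m}e^{-\sqrt m/2}.
\]
All these paths $\delta$-graze on $[0,2]$. For large $m$ we have $m\ge\log(1/\delta)$, and by Fubini's theorem the left side of \eqref{eq:mean}, with $s=2$, is at least
\[
2^{-m-1}\ge\tfrac12\,\delta\,e^{\frac12\sqrt{\log(1/\delta)}} .
\]
This proves the remark. \qed

\end{document}
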